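# Prioritizing Patients with Hidden Living Donors: One Past Health State Suffices When Donors Are Ordered

Claude

*Autonomous unpublished manuscript*

A patient who needs a liver may have a living donor whom the allocation agency cannot observe and whom she can use at any time. How should cadaveric livers be allocated to such patients, and how much of their medical history matters? We study all randomized, history-dependent mechanisms to which the agency can commit. Health follows an arbitrary finite Markov chain that ends in death. Donors are assumed to be ordered, as they are when they differ by a proportional or a constant disutility.

We prove that every mechanism has the same expected outcomes as a menu of simple rules. Each rule makes at most one offer and uses only the current health state and one past state, the highest in a fixed ranking. The amount of memory is of the best possible order. When offers are limited to those that no patient would decline under any policy, a single priority rule is the least attractive to every donor type at once among all rules with given expected outcomes. This characterizes the outcomes attainable with such offers. Finally, for one liver type and a disease that starts in the healthiest state and never skips a state as it worsens, we give conditions under which a sickest-first cutoff performs as well as an agency that observes donors.

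*Key words:* organ transplantation; living donors; Markov decision processes; optimal stopping; dynamic mechanism design; priority rules

## 1. Introduction

Living donation adds to the supply of livers only if patients who have donors use them. Such a patient usually joins the cadaveric list as well, and she may prefer a cadaveric liver because it spares her donor an operation. If she receives one, a patient with no alternative may go without. Dickert-Conlin et al. (2019) give evidence, chiefly from kidneys, that cadaveric supply displaces living donation. An agency cannot easily prevent this, because a patient need not present her donor until she wants the transplant.

Alagoz et al. (2007) solve the individual patient's problem. Extending the living-donor model of Alagoz et al. (2004), they determine when she should wait, accept a cadaveric offer, or use her donor, for given offer probabilities. They close by observing that these responses matter for the redesign of the allocation policy.

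This study takes up that design problem. Which outcomes can an agency attain when patients respond optimally and donors are hidden? What form must its policy take? The main difficulty is that a patient can deviate twice. She can claim to have no donor, and then use her donor if her prospects on the list deteriorate. The path of her health therefore matters even when it has no prognostic value, because having waited through a dangerous episode is evidence that she had no good alternative. In principle, the agency might need to remember the entire path.

Our main results assume that donors are ordered (Assumption 2), a condition met by the proportional specifications of Alagoz et al. (2007).

- **One past state suffices.** Every mechanism has the same expected outcomes as a menu of *record rules*, which make at most one offer and remember one past state (Theorems 1 and 2). This holds for any number of donor and liver types, and whatever function of expected outcomes the agency maximizes.
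- **Memory is needed.** With $H$ health states, menus of rules based on current health and waiting time may obtain at most $7/(H-2)$ of the attainable gain (Proposition 1).
- **One priority rule is best against all donors.** Suppose that only offers that no patient would ever decline are made. Among rules with given expected outcomes, one record rule minimizes the value of imitation for all donor types simultaneously. It serves first the patients who have waited where a donor would have been used (Theorem 3). The attainable outcomes follow (Corollary 2).

Theorem 4 complements these results with a case in which current health alone is enough.

Earlier work on organ allocation treats evolving health (Akan et al. 2012), privately known patient types (Su and Zenios 2006), and equilibrium responses to waiting-list rules (Agarwal et al. 2021). Turhan (2026) studies concealable outside options in static kidney exchange. The use of a costly requirement to target benefits goes back to Nichols and Zeckhauser (1982). We know of no study in this literature that characterizes all dynamic mechanisms when a hidden option can be exercised at any time.

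The closest methodological studies are Zhang and Conitzer (2021) and Zhang et al. (2022). The former show that dynamic mechanism design is hard in general and that memoryless mechanisms can be arbitrarily poor. The latter compute optimal history-dependent policies for one agent of known type who must be kept from quitting. Our theorems concern privately known types and reproduce every attainable outcome, not only an optimal one. Without private information, memoryless policies reproduce all state-action frequencies (Derman and Strauch 1966, Altman 1999). Theorem 1 is the counterpart of that fact under hidden stopping.

The proofs borrow several ideas. Multipliers that move only when a quitting constraint binds are familiar from Thomas and Worrall (1988), Marcet and Marimon (2019), and Zhang et al. (2022). Running extrema of indices appear in Weber (1992) and Bank and El Karoui (2004). Our regularization is the causal entropy of Ziebart et al. (2010). Corollary 2 is in the spirit of Border's (1991) characterization of implementable auction outcomes.

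Section 2 describes the model, §3 states the results, §4 gives two examples, and §5 concludes. Proofs are in the appendix.

## 2. Model Formulation

Time is discrete, and a risk-neutral patient maximizes her total expected reward. The agency observes her health but not her donor. We use the following notation.

- $S=\{1,\dots,H\}$: health states of a living patient, with larger numbers denoting worse health.
- $X_t$: state in period $t$. The listing state $X_0=h_0$ is fixed. Because it is observed, each listing state can be treated separately.
- $P(h,h')$: transition probabilities while waiting. The mass missing from a row is the probability of death, after which all rewards are zero.
- $r(h)$: reward for waiting one period in state $h$.
- $R(h,l)$: posttransplant reward from a cadaveric liver of type $l\in\{1,\dots,L\}$.
- $\theta\in\{1,\dots,N\}$: the patient's private donor type.
- $g_\theta(h)$: posttransplant reward from her living donor, net of the disutility of using the donor.
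- $V_\theta$: her value without the list, which solves $V_\theta=\max\{g_\theta,\ r+PV_\theta\}$.

A discount factor $\lambda$ can be absorbed into $P$, in which case all counts below are discounted counts.

**Mechanisms.** In each period the state is observed, the patient and the agency may exchange messages, and the agency may offer livers. The patient then accepts an offer, uses her donor, or waits. A *mechanism* is a commitment to any randomized, history-dependent way of sending messages and making offers. The patient can always ignore the agency. Given the current state, the next health transition is independent of everything else.

Fix an optimal strategy for each type. The *outcome* is the collection $(\mu^\theta)$, where $\mu^\theta(h,a)$ is the expected number of periods in which type $\theta$ is in state $h$ and takes action $a$. Here $a=W$ means waiting, $a=0$ means using the donor, and $a=l$ means accepting liver $l$. Her expected reward is

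$$w_\theta(\mu^\theta)=\sum_h\Big[\mu^\theta(h,W)r(h)+\mu^\theta(h,0)g_\theta(h)+\sum_l\mu^\theta(h,l)R(h,l)\Big].$$

The outcome also determines waiting-list deaths, living donations, and the use of each liver type. As is usual for a large list, supply constraints apply to expected use. An outcome is *attainable* if it arises from some mechanism and some optimal strategies.

**Rules.** A *rule* $\pi$ maps each health history to a distribution over the actions "hold" ($W$), "release" ($0$), and "offer liver $l$." A release or an offer ends the agency's involvement. Its value to type $\theta$ is

$$e_\theta(h,0)=V_\theta(h),\qquad e_\theta(h,l)=\max\{R(h,l),V_\theta(h)\}.$$

A patient who is held may either wait or use her donor. We associate two quantities with a rule.

- $\mu_\pi(h,a)$: its *frequencies*, the expected number of periods with state $h$ and action $a$ for a patient who always waits when held.
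- $U_\theta(\pi)$: the largest expected reward that type $\theta$ can obtain under $\pi$.

If $\pi$ is intended for another type, then $U_\theta(\pi)$ is the value of imitation to type $\theta$. It is not determined by $\mu_\pi$.

## 3. Structural Properties

Unless stated otherwise, the results use the following two assumptions.

**Assumption 1.** Death is reachable from every state, so that $P^t\to0$.

**Assumption 2 (ordered donors).** There are constants $\kappa_\theta>0$ such that, for all $h$ and $l$,

$$\kappa_\theta\,[r(h)+Pg_\theta(h)-g_\theta(h)]\quad\text{and}\quad\kappa_\theta\,[R(h,l)-g_\theta(h)]$$

are nonincreasing in $\theta$.

In words, after a change of units, a better donor makes both waiting and cadaveric livers less attractive relative to living donation. The assumption holds in the following cases.

- *Proportional differences:* $g_\theta=\gamma_\theta g$ with $0<\gamma_1\le\dots\le\gamma_N$ and $r,R\ge0$. Take $\kappa_\theta=1/\gamma_\theta$. This is the setting of Propositions 2(b) and 3(b) of Alagoz et al. (2007), whose nested living-donor regions motivate our approach.
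- *Constant disutilities:* $g_\theta=g-\rho_\theta$ with $\rho_1\ge\dots\ge\rho_N$. Take $\kappa_\theta=1$.

If $r$ and $R$ are positive, a patient with no donor ($g\equiv0$) can be added as the lowest type by giving her a large $\kappa$. No monotonicity in health is required.

**Definition 1.** Fix a strict ranking of $S$. A patient's *record* is the highest-ranked state in which she has waited before the current period. At listing, it is a symbol $\emptyset$ ranked below all states. A *record rule* chooses action $a$ with a probability $p(a\mid h,k)$ that depends only on the current state $h$ and the record $k$. It is *monotone* if

$$p(a\mid h,k')\,p(a'\mid h,k)\ \ge\ p(a\mid h,k)\,p(a'\mid h,k')$$

whenever $k'$ outranks $k$ and either $a'=0$, or $a$ and $a'$ are livers with $R(h,a)\ge R(h,a')$.

Under a monotone rule, a higher record shifts the odds away from release and toward better livers. The ranking need not agree with the order of sickness.

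**Theorem 1.** *For every rule $\pi$, there is a monotone record rule $\pi^*$ such that*

$$\mu_{\pi^*}=\mu_\pi\qquad\text{and}\qquad U_\theta(\pi^*)\le U_\theta(\pi)\quad\text{for all }\theta.$$

The replacement has the same expected outcomes for its intended patient and is no more attractive to any imitator. Its memory takes at most $H+1$ values, however many donor types there are.

**Theorem 2.** *For every attainable outcome $(\mu^\theta)$, there is a menu of monotone record rules $(\pi_\theta)$ with $\mu_{\pi_\theta}=\mu^\theta$ under which the following behavior is optimal for type $\theta$: choose $\pi_\theta$ at listing, wait when held, accept the offer, and use the donor when released.*

Thus record rules lose nothing for any objective or constraint stated in terms of the outcome. Examples include total life expectancy, the welfare of patients without donors, and limits on the number of donor operations. Different rules in the menu may use different rankings.

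We call the disease *gradual* if $h_0=1$, $P(h,h')=0$ for $h'>h+1$, and $P(h,h+1)>0$ for $h<H$. Recoveries of any size, and death from any state, are allowed.

**Corollary 1.** *If the disease is gradual, the rules in Theorems 1 and 2 depend only on the current state and the worst previous state.*

The next result shows that memory of order $H$ is necessary, even for a constant-factor approximation. The *gain* of a mechanism is the patients' total reward minus their total reward without the list.

**Proposition 1.** *For every $H\ge4$, there is an instance with two donor types, one liver type, a supply constraint, and an increasing failure rate (IFR) transition matrix with the following properties. A record rule attains the maximum gain. Any feasible menu whose rules each use at most $j$ distinct action distributions per state attains at most the fraction $(4j+3)/(H-2)$ of that gain. Rules based on current health and waiting time have $j=1$.*

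In Theorem 1, deterring one type of imitator may conflict with deterring another. We now give a condition under which there is no conflict. Let $\bar V$ solve

$$\bar V=\max\{\max_\theta g_\theta,\ \max_lR(\cdot,l),\ r+P\bar V\}.$$

**Definition 2.** An offer of liver $l$ in state $h$ is *compelling* if

$$R(h,l)>\max\{\max_\theta g_\theta(h),\ r(h)+P\bar V(h)\}.$$

No patient declines a compelling offer under any policy. Suppose that there is one liver type and that it is preferred to living donation. Then the condition says only that a patient with a liver available every day would strictly prefer to take it now. With several liver types, the condition is restrictive.

For frequencies $\mu$, define

$$\Gamma_\theta(\mu)=\sup_{v\in\mathbb R^S}\Big\{v(h_0)-\sum_h\mu(h,W)\big[v(h)-\max\{g_\theta(h),r(h)+Pv(h)\}\big]^+-\sum_h\sum_{a\ne W}\mu(h,a)\big[v(h)-e_\theta(h,a)\big]^+\Big\}.\tag{1}$$

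**Theorem 3.** *Let $\mu$ be the frequencies of a rule that makes only compelling offers. There is a monotone record rule $\pi^*$ with frequencies $\mu$, and there are top segments $D_1\subseteq\dots\subseteq D_N$ of its ranking, such that the following hold for every $\theta$.*

*(a) $U_\theta(\pi^*)=\min\{U_\theta(\pi):\mu_\pi=\mu\}=\Gamma_\theta(\mu)$.*

*(b) Under $\pi^*$, it is optimal for type $\theta$ to use her donor the first time she is held in $D_\theta$.*

*(c) Suppose that, with positive probability, liver $l$ is offered in state $h$ to a patient who has not previously waited in $D_\theta$. Then, almost surely, a patient in state $h$ who has previously waited in $D_\theta$ is offered a liver at least as good as $l$.*

Parts (b) and (c) describe priority by revealed need. A patient who waits in $D_\theta$ does what an imitator of type $\theta$ or higher would not do, and she moves ahead of equally sick patients who have not done so. Given $\mu$, the rule does not depend on how common each donor type is.

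**Corollary 2.** *Let $(\mu^\theta)$ be nonnegative, with $\mu^\theta(h,l)>0$ only for compelling offers. It is attainable if and only if*

$$\sum_a\mu^\theta(h,a)=\mathbf 1\{h=h_0\}+\sum_k\mu^\theta(k,W)P(k,h)\quad\text{for all }\theta,h,\tag{2}$$

$$w_\theta(\mu^\theta)\ge\Gamma_\theta(\mu^{\theta'})\quad\text{for all }\theta,\theta'.\tag{3}$$

Each $\Gamma_\theta$ is a supremum of affine functions. With compelling offers, a concave objective, and linear supply constraints, the design problem is therefore a finite-dimensional convex program in which histories do not appear.

Our last result concerns sickest-first allocation, which we represent by a cutoff. Let $L=1$. The *cutoff rule* $\pi^k$ holds the patient until her state is at least $k$ and then offers a liver. Let $\chi_k$ be the probability that she survives to receive this offer. Let $Y_k$ be her expected reward if she waits for it and accepts.

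**Theorem 4.** *Let $L=1$, let the disease be gradual, and let $R(k,1)\ge V_\theta(k)$ for all $\theta$. Assumption 2 is not needed.*

*(a) $U_\theta(\pi^k)=\max\{Y_k,V_\theta(1)\}$. Hence it is optimal to ignore the list if $V_\theta(1)\ge Y_k$, and to wait for the offer otherwise.*

*(b) Suppose that patients behave in this way and that $k$ maximizes $Y_j-\zeta\chi_j$ over $j$ for some $\zeta\ge0$. Consider any policy that uses no more livers in expectation, even one that observes types and dictates decisions. Its total reward exceeds that of $\pi^k$ by at most $\zeta\chi_k$ times the number of patients with*

$$Y_k-\zeta\chi_k<V_\theta(1)<Y_k.$$

*If there are no such patients, $\pi^k$ is optimal among all these policies.*

Under the conditions of Theorem 4, keeping a donor in reserve while waiting has no option value. A patient with both sources of livers does exactly as well as she would with the better source alone.

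## 4. Numerical Examples

The examples are illustrative and are not estimated from clinical data. In both, $r=0$, $h_0=1$, rewards do not depend on health, and all unlisted transitions lead to death.

### 4.1. Breaking Ties by Record

Let $P(1,2)=0.75$, $P(1,3)=0.25$, $P(2,4)=0.96$, and $P(3,4)=0.6$. A cadaveric liver is worth 1, and a living-donor liver is worth 0.8. There are 1,000 patients with donors, 1,000 without, and 245 livers, all allocated in state 4. Of the patients without donors, 720 reach state 4 through state 2, and 150 reach it through state 3.

A patient with a donor never waits in state 3. In state 2, she is willing to wait exactly when her chance of an offer in state 4 is at least $1/6$.

If ties in state 4 are broken at random, patients with donors stay on the list until this chance falls to $1/6$. Then 625 of them wait, and 600 survive to state 4. If ties are instead broken in favor of patients who waited in state 3, the chance for the others is $95/720<1/6$. Every patient with a donor then uses her donor.

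| Tie-breaking in state 4 | Random | By record |
|---|---|---|
| Cadaveric livers to patients without donors | 145 | 245 |
| Cadaveric livers to patients with donors | 100 | 0 |
| Deaths without a transplant | 880 | 755 |
| Expected reward of a patient with a donor | 0.8 | 0.8 |

### 4.2. Offers That Are Not Compelling

Theorem 3(a) can fail without compelling offers. Let $P(1,2)=1/6$, $P(1,3)=5/6$, $P(2,4)=1$, $P(3,4)=1/5$, $P(4,5)=1/4$, and $P(4,6)=3/4$. The two liver types are worth 1 and $1/2$. The two donor types are worth $1/5$ and $1/2$.

Fix the following frequencies. Everyone is held in states 1–3. Half of the arrivals in state 4 are offered the inferior liver, and the rest are held. The superior liver is offered in state 5, and patients are released in state 6.

A rule with these frequencies is described by the probability $y\in[0,1]$ of holding a patient who reaches state 4 through state 2. For both donor types, using the donor in state 3 is optimal. Their values in state 2 are $1/2-y/10$ and $1/2+y/8$, respectively. No rule minimizes both.

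## 5. Conclusions and Future Work

Hidden living donors make medical history relevant to allocation even when health is Markovian. When donors are ordered, one past state carries all of the history that the agency needs. When offers are also compelling, there is one priority rule that best discourages imitation by all donor types at once.

These results bear on how ties between equally sick patients should be broken. In our model, waiting time adds nothing once rules may use a suitable record. Replacing the record by waiting time can forfeit almost the entire gain from the list.

The analysis has limits. Our menus require commitment and make at most one offer, whereas the system modeled by Alagoz et al. (2007) lets patients decline without penalty. Indifferent patients follow the agency's recommendation, and supply is matched in expectation. Future work may consider penalty-free refusals of marginal livers, donors who appear or withdraw over time, and the estimation of rankings from clinical data.

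## Appendix. Proofs of the Results

**Preliminaries.** Let $\ell=\sum_{t\ge0}P^t\mathbf 1$ be the vector of expected lifetimes. Because $P\ell=\ell-\mathbf 1$, the matrix $P$ is a contraction in the $\ell$-weighted supremum norm. This gives existence and uniqueness for all fixed-point equations below. Set

$$f_\theta=\kappa_\theta(r+Pg_\theta-g_\theta),\qquad b_\theta(h,a)=\kappa_\theta[e_\theta(h,a)-g_\theta(h)]\quad(a\ne W).$$

The function $b_\theta(\cdot,0)$ solves $b=(f_\theta+Pb)^+$. Assumption 2 therefore implies that $f_\theta$ and $b_\theta$ are nonincreasing in $\theta$.

Let $A_t$ be the action of a rule $\pi$ in period $t$, and let $\tau$ be the first period with $A_t\ne W$. Let $\sigma$ be a stopping time of the health history, at which the patient uses her donor if she is held. With all terms after death equal to zero, define

$$u_\theta(\pi,\sigma)=\mathbb E\Big[\sum_{t<\sigma\wedge\tau}f_\theta(X_t)+\mathbf 1\{\tau\le\sigma\}\,b_\theta(X_\tau,A_\tau)\Big].$$

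Telescoping $g_\theta(X_t)$ gives

$$u_\theta(\pi):=\sup_\sigma u_\theta(\pi,\sigma)=\kappa_\theta[U_\theta(\pi)-g_\theta(h_0)].$$

For $D\subseteq S$, let $\sigma_D$ be the first $t$ with $X_t\in D$. Unrestricted sums over $t$ run over the periods in which the rule acts. The *entropy* of a rule is

$$\mathcal E(\pi)=-\mathbb E\sum_t\log\pi(A_t\mid X_0,\dots,X_t).$$

It lies in $[0,C]$, where $C=\ell(h_0)\log(L+2)$.

We first prove three lemmas. Their proofs are unchanged if some offers are forbidden in some states.

**Lemma 1.** *Let $\Psi(\mu,u)$ be continuously differentiable and nondecreasing in $u\in\mathbb R^N$. Then $\mathcal E(\pi)-\Psi(\mu_\pi,u(\pi))$ has a maximizer. For some $c$ and some $\nu\ge0$, this maximizer also maximizes*

$$\Lambda(\pi)=\mathcal E(\pi)+c\cdot\mu_\pi-\sum_\theta\nu_\theta u_\theta(\pi).\tag{4}$$

*Proof.* Rules form a compact set in the product topology. The functions $\mu_\pi$, $u_\theta(\pi)$, and $\mathcal E(\pi)$ are continuous, because Assumption 1 makes the contribution of late periods uniformly small. Hence a maximizer $\hat\pi$ exists.

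Let $y_\pi(\omega,a)$ be the probability that history $\omega$ is reached with all earlier actions equal to $W$, and that $a$ is then chosen. These arrays are exactly the nonnegative solutions of linear flow equations, so they form a convex set. In these coordinates, $\mu_\pi$ and $u_\theta(\pi,\sigma)$ are linear, so $u_\theta(\pi)$ is convex. The entropy equals

$$-\sum_{\omega,a}y(\omega,a)\log\frac{y(\omega,a)}{\sum_{a'}y(\omega,a')},$$

which is concave by the log-sum inequality.

Thus, for any $\pi$ and $s\in[0,1]$, the objective at $(1-s)y_{\hat\pi}+sy_\pi$ is at least

$$(1-s)\mathcal E(\hat\pi)+s\mathcal E(\pi)-\Psi\big((1-s)\mu_{\hat\pi}+s\mu_\pi,\ (1-s)u(\hat\pi)+su(\pi)\big).$$

Equality holds at $s=0$, so the right derivative there is nonpositive. This says that $\Lambda(\pi)\le\Lambda(\hat\pi)$, with $c=-\nabla_\mu\Psi$ and $\nu=\nabla_u\Psi$ evaluated at $\hat\pi$. ∎

We next solve (4) for arbitrary $c$ and $\nu\ge0$. Let $M=\sum_\theta\nu_\theta$. Divide $[0,M)$ into consecutive left-closed, right-open intervals of lengths $\nu_1,\dots,\nu_N$. A *label* $z$ in the $\theta$th interval stands for type $\theta$, so $f_z$ and $b_z$ are nonincreasing in $z$.

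For $m\in[0,M]$, define

$$F(h,m)=c(h,W)-\int_0^mf_z(h)\,dz,\qquad G(h,a,m)=c(h,a)-\int_0^mb_z(h,a)\,dz\quad(a\ne W).$$

These functions are convex in $m$. Consider the system

$$\begin{aligned}K(h,m)&=F(h,m)+\sum_{h'}P(h,h')J(h',m),\\ G(h,W,m)&=\min_{0\le m'\le m}K(h,m'),\\ J(h,m)&=\log\sum_ae^{G(h,a,m)}.\end{aligned}\tag{5}$$

It defines a contraction in $J$. Running minima and log-sum-exp preserve convexity. Starting from $J=0$, the Lipschitz constants of the iterates stay below a constant times $\ell(h)$. Hence the solution of (5) is convex and Lipschitz in $m$.

Let $I(h)$ minimize $K(h,\cdot)$ on $[0,M]$, so that $G(h,W,m)=K(h,m\wedge I(h))$. Put

$$p(a\mid h,m)=e^{G(h,a,m)-J(h,m)},\qquad m_0=M,\qquad m_{t+1}=m_t\wedge I(X_t).$$

We call $m_t$ the *level*. The *index rule* $\pi^I$ draws $A_t$ from $p(\cdot\mid X_t,m_t)$.

**Lemma 2.**

*(a) $\pi^I$ is a monotone record rule.*

*(b) For each label $z$, the stopping time $\sigma_z:=\sigma_{\{I\le z\}}$ is optimal under $\pi^I$.*

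*(c) Every maximizer of (4) agrees with $\pi^I$ on all histories of positive probability.*

*Proof.* For a label $z$ and a level $m$, let $q_{z,m}$ be the fixed point of the monotone contraction

$$(T_{z,m}q)(h)=f_z(h)+\sum_{h'}P(h,h')\Big[\sum_{a\ne W}p(a\mid h',m)\,b_z(h',a)+p(W\mid h',m)\,q(h')^+\Big].$$

Thus $q_{z,m}(h)$ is the normalized value to $z$ of waiting in $h$ and then acting optimally, if the level stays at $m$ forever. It is nonincreasing in $z$.

Because $K$ is convex, the one-sided derivatives in $m$ satisfy $-\partial^\pm G(h,W,m)=(-\partial^\pm K(h,m))^+$. Differentiating (5) and using uniqueness of fixed points gives

$$-\partial^+K(\cdot,m)=q_{m,m}\quad(m<M),\qquad-\partial^-K(\cdot,m)=q_{m-,m}\quad(m>0),\tag{6}$$

where $m-$ denotes the type of the labels just below $m$.

(a) Rank the states so that a smaller $I$ means a higher rank, breaking ties arbitrarily. Then $m_t$ is the index of the record, with $I(\emptyset)=M$. Hence $\pi^I$ is a record rule.

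Let $\beta_m(h,a)=-\partial^+G(h,a,m)$. This equals $b_m(h,a)$ for $a\ne W$ and $q_{m,m}(h)^+$ for $a=W$. We have

$$\partial^+\log\frac{p(a\mid h,m)}{p(a'\mid h,m)}=\beta_m(h,a')-\beta_m(h,a).\tag{7}$$

Livers are weakly ordered by $\beta_m$ as they are by $R$, and $\beta_m(h,l)\ge\beta_m(h,0)$. The function $q^0=f_m+Pb_m(\cdot,0)$ satisfies $(q^0)^+=b_m(\cdot,0)$ and $T_{m,m}q^0\ge q^0$. Hence $q_{m,m}\ge q^0$, and so $\beta_m(h,W)\ge\beta_m(h,0)$.

Therefore (7) is nonpositive for the pairs $(a,a')$ in Definition 1. A higher record has a weakly lower level, so the rule is monotone.

(b) For $m\le I(h)$, let $Q(h,m)$ be the value to $z$ under $\pi^I$ of waiting in $h$, with updated level $m$, and then acting optimally. It satisfies the fixed-point equation of $T_{z,m}$ with $q(h')^+$ replaced by $Q(h',m\wedge I(h'))^+$.

First, we show that $Q(h,m)\ge0$ whenever $z<m\le I(h)$. By (6) and convexity, $q_{m-,m}$ is nonnegative on $\{I\ge m\}$ and nonpositive on $\{I<m\}$. On $\{I\ge m\}$, it is therefore the value to type $m-$ of waiting until she is first held in $\{I<m\}$. Until that time, the level under $\pi^I$ does stay at $m$. Because $z<m$, label $z$ earns at least as much from the same strategy. Hence $Q(h,m)\ge q_{m-,m}(h)\ge0$.

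Second, we show that $Q(k,I(k))\le0$ whenever $I(k)\le z$. We use induction over the finitely many values $m=I(k)$, in increasing order. By the induction hypothesis, the terms $Q(h',m\wedge I(h'))^+$ vanish when $I(h')<m$. So on $\{I\ge m\}$, the function $Q(\cdot,m)$ solves the fixed-point equation of $T_{z,m}$ with some nonnegative terms deleted. Consequently,

$$Q(k,m)\le q_{z,m}(k)\le q_{m,m}(k)=-\partial^+K(k,m)\le0.$$

Here we used $m\le z<M$ and the fact that $m$ minimizes $K(k,\cdot)$.

Before the first visit to $\{I\le z\}$, the updated level exceeds $z$, so waiting is optimal. On being held at that visit, in state $k$, the level becomes $I(k)$, so using the donor is optimal.

(c) Under $\sigma_z$, label $z$ is present at the start of period $t$ exactly when $z<m_t$. If held, she waits exactly when $z<m_{t+1}$. Hence, for any rule $\pi$,

$$c\cdot\mu_\pi-\int_0^Mu_z(\pi,\sigma_z)\,dz=\mathbb E\sum_t\Big[\mathbf 1\{A_t=W\}F(X_t,m_{t+1})+\mathbf 1\{A_t\ne W\}G(X_t,A_t,m_t)\Big].$$

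By (5),

$$F(X_t,m_{t+1})=G(X_t,W,m_t)-\sum_{h'}P(X_t,h')J(h',m_{t+1}).$$

Substituting this and $G=J+\log p$, the expectation telescopes to

$$J(h_0,M)+\mathbb E\sum_t\log p(A_t\mid X_t,m_t).$$

Because $u_z(\pi)\ge u_z(\pi,\sigma_z)$, we obtain

$$\Lambda(\pi)\le J(h_0,M)-\mathbb E\sum_t\mathrm{KL}\big(\pi(\cdot\mid X_0,\dots,X_t)\,\big\|\,p(\cdot\mid X_t,m_t)\big),$$

where KL denotes relative entropy. By (b), $\Lambda(\pi^I)=J(h_0,M)$. For a maximizer, every relative entropy term must therefore vanish almost surely. ∎

**Lemma 3.** *Fix $\theta$ and $v\in\mathbb R^S$. Put*

$$\beta(h,W)=(f_\theta+Pv)(h)^+,\qquad\beta(h,a)=b_\theta(h,a)\ \ (a\ne W),\qquad\Delta(h,a)=\beta(h,a)-v(h).$$

*Let $D$ be a set with $f_\theta+Pv\le0$ on $D$ and $f_\theta+Pv\ge0$ off $D$. For a rule $\pi$, let $x(h,a)$ be the part of $\mu_\pi(h,a)$ that comes from periods with no earlier state in $D$. Then*

$$u_\theta(\pi,\sigma_D)=v(h_0)-\sum_{h,a}\mu_\pi\Delta^-+\delta,\qquad\delta:=\sum_{h,a}\big[x\Delta^++(\mu_\pi-x)\Delta^-\big]\ge0.\tag{8}$$

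*In particular, $U_\theta(\pi)\ge\Gamma_\theta(\mu_\pi)$.*

*Proof.* By definition,

$$u_\theta(\pi,\sigma_D)=\sum_{h\notin D}x(h,W)f_\theta(h)+\sum_h\sum_{a\ne W}x(h,a)b_\theta(h,a),$$

and

$$\sum_ax(h,a)=\mathbf 1\{h=h_0\}+\sum_{k\notin D}x(k,W)P(k,h).$$

Multiply the second equation by $v(h)$, sum over $h$, and subtract from the first. This gives $u_\theta(\pi,\sigma_D)=v(h_0)+\sum x\Delta$, which rearranges to (8).

Finally, $g_\theta(h_0)+\kappa_\theta^{-1}[v(h_0)-\sum\mu_\pi\Delta^-]$ is the expression in braces in (1), evaluated at $g_\theta+v/\kappa_\theta$. Taking the supremum over $v$ proves the last claim. ∎

**Proof of Theorem 1.** For each positive integer $n$, apply Lemma 1 with

$$\Psi(\mu,u)=n\|\mu-\mu_\pi\|^2+n\sum_\theta\big([u_\theta-u_\theta(\pi)]^+\big)^2.$$

By Lemma 2, the maximizer can be taken to be a monotone record rule $\pi_n$. Comparison with $\pi$ shows that $\Psi(\mu_{\pi_n},u(\pi_n))\le C$. Hence $\mu_{\pi_n}\to\mu_\pi$ and $\limsup_nu_\theta(\pi_n)\le u_\theta(\pi)$.

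Pass to a subsequence along which the ranking is constant and the finitely many action probabilities converge. The inequalities of Definition 1 hold in the limit. By continuity, the limiting record rule has the required properties. ∎

**Proof of Theorem 2.** Consider type $\theta'$ following her optimal strategy in the given mechanism. Let $\tilde\pi_{\theta'}(a\mid\omega)$ be the conditional probability that she takes action $a$, given the health history $\omega$ and given that she has waited so far. Transitions depend only on the current state. By induction on time, the rule $\tilde\pi_{\theta'}$ therefore reproduces the joint law of her states and actions, and its frequencies are $\mu^{\theta'}$.

In the mechanism, any type $\theta$ can simulate this strategy, including its messages, and depart from it as follows.

- When it prescribes waiting, she may use her donor instead.
- When it prescribes using the donor, she may leave the list and obtain $V_\theta$.
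- When it prescribes accepting liver $l$, she may accept or leave, and so obtain $e_\theta(\cdot,l)$.

These are exactly her options under $\tilde\pi_{\theta'}$. Because her own strategy is optimal,

$$U_\theta(\tilde\pi_{\theta'})\le w_\theta(\mu^\theta)\quad\text{for all }\theta,\theta'.\tag{9}$$

Replace each $\tilde\pi_{\theta'}$ by the record rule $\pi_{\theta'}$ of Theorem 1. The frequencies are unchanged, and (9) still holds. The prescribed behavior earns $w_\theta(\mu^\theta)$. By (9), no choice of rule and subsequent behavior earns more. ∎

**Proof of Corollary 1.** After period 0, the set of previous states is $\{1,\dots,k\}$, where $k$ is the worst of them. Hence $k$ determines the record under any ranking. ∎

**Proof of Proposition 1.** Let $n=H-2$, $r=0$, $R\equiv1$, and $\gamma=1-1/n$. There is one unit of patients with $g\equiv0$, and there are $n$ units with $g\equiv\gamma$. Assumption 2 holds with $\kappa=1$. For $i=1,\dots,n$, set

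$$\xi_i=2^{i-n},\qquad s_i=\frac{\gamma}{\gamma+(1-\gamma)\xi_i},\qquad\alpha_i=\frac{B}{ns_i\xi_i},$$

where $B$ is chosen so that $\sum_i\alpha_i=1$. The supply of livers is $B$.

Patients start in state 1 and move to state $i+1$ with probability $\alpha_i$. From there they reach $H$ with probability $s_i$ and otherwise die. State $H$ leads to death. Because $s_i$ decreases in $i$, the matrix is IFR. Each state occurs at only one date, so rules based on health and waiting time have $j=1$.

Each liver contributes at most 1 to the gain, so the gain is at most $B$. Consider the rule that holds until state $H$, offers a liver there with probability $\xi_i$ if the patient passed through $i+1$, and otherwise releases her. It is a record rule. Waiting in state $i+1$ gives a patient with a donor $s_i[\gamma+(1-\gamma)\xi_i]=\gamma$, so using her donor is optimal. The other patients receive $\sum_i\alpha_is_i\xi_i=B$ livers, and the gain is $B$.

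Now take any feasible menu of the stated kind and any rule in it. Let $\varepsilon$ be the rule's probability of an offer before state $H$. Let $\eta_i\le\alpha_is_i$ be its probability of reaching $H$ through $i+1$, and let $o_i$ be its offer probability after that history. A patient without a donor obtains $\varepsilon+\sum_i\eta_io_i$.

A patient with a donor can choose this rule, wait in state 1, and wait in state $i+1$ only if $o_i>\xi_i$. This earns

$$\gamma+(1-\gamma)\Big[\varepsilon+\sum_i\eta_i(o_i-\xi_i)^+\Big].$$

By the supply constraint, her optimal strategy yields a cadaveric liver with probability at most $B/n$. It therefore earns at most $\gamma+(1-\gamma)B/n$, and so

$$\varepsilon+\sum_i\eta_i(o_i-\xi_i)^+\le B/n.$$

It follows that $\varepsilon$ and the terms $\eta_io_i$ with $\xi_i\le o_i/2$ sum to at most $2B/n$. For each of the at most $j$ values $o$ taken by $o_i$, the remaining terms sum to at most

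$$\frac Bn\sum_{i:\,\xi_i>o/2}\frac{o}{\xi_i}\le\frac{4B}n.$$

Patients without donors thus gain at most $(4j+2)B/n$. Patients with donors gain at most $(1-\gamma)B=B/n$ in total. ∎

**Proof of Theorem 3.** Forbid all offers that are not compelling. For each positive integer $n$, apply Lemma 1 with

$$\Psi(\mu',u)=n\sum_\theta u_\theta+n^2\|\mu'-\mu\|^2.$$

By Lemma 2, the maximizer can be taken to be an index rule $\pi_n$ with $\nu_\theta=n$ for every $\theta$. The functions $u_\theta$ are bounded. Comparison with a rule whose frequencies are $\mu$ therefore gives $\|\mu_{\pi_n}-\mu\|^2=O(1/n)$.

*Step 1: All labels order the actions in the same way.* In original units, $\beta_z(h,W)=q_{z,z}(h)^+$ is the value of being held under a stationary rule. It is therefore at most $\max\{g_z(h),r(h)+P\bar V(h)\}$. Together with the proof of Lemma 2(a), this gives

$$\beta_z(h,0)\le\beta_z(h,W)<\beta_z(h,l)\tag{10}$$

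for every compelling offer $l$. The margin in the strict inequality is bounded away from zero, uniformly in $z$ and $n$. List the actions in state $h$ as $0$, then $W$, then the livers in increasing order of $R(h,l)$. For every $z$, $\beta_z(h,\cdot)$ is nondecreasing along this list.

*Step 2: The gap in Lemma 3 is small for $\pi_n$.* For each label $z$, let $v_z=-\partial^+J(\cdot,z)$. By (5) and (6), $f_z+Pv_z=q_{z,z}$, which is nonpositive on $\{I\le z\}$ and nonnegative elsewhere. Lemma 3 therefore applies to $\pi_n$ with $v=v_z$ and $D=\{I\le z\}$. Denote its gap by $\delta_z$. Its function $\Delta$ is

$$\Delta_z(h,a)=\beta_z(h,a)-v_z(h)=-\partial^+\log p(a\mid h,z).$$

A period has no earlier state in $\{I\le z\}$ exactly when $z<m_t$. Hence

$$\int_0^M\delta_z\,dz=\mathbb E\sum_t\Big[\int_0^{m_t}\Delta_z(X_t,A_t)^+dz+\int_{m_t}^M\Delta_z(X_t,A_t)^-dz\Big].\tag{11}$$

Fix $h$ and $a$, and write

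$$\frac1{p(a\mid h,z)}=1+\phi(z)+\psi(z).$$

Here $\phi$ sums the ratios $p(a'\mid h,z)/p(a\mid h,z)$ over the actions listed before $a$, and $\psi$ sums them over those listed after $a$. By (7) and Step 1, $\phi$ is nondecreasing and $\psi$ is nonincreasing. Both are Lipschitz. Almost everywhere, $\Delta_z=(\phi'+\psi')/(1+\phi+\psi)$, so

$$\Delta_z^+\le\frac{\phi'}{1+\phi},\qquad\Delta_z^-\le\frac{-\psi'}{1+\psi}.$$

For every $m$, it follows that

$$\int_0^m\Delta_z^+dz+\int_m^M\Delta_z^-dz\le\log(1+\phi(m))+\log(1+\psi(m))\le-2\log p(a\mid h,m).$$

Substituting in (11) gives

$$\int_0^M\delta_z\,dz\le2\mathcal E(\pi_n)\le2C.$$

Each type occupies an interval of length $n$. Hence each type $\theta$ has a label $z_\theta$ with $\delta_{z_\theta}\le2C/n$. Put $D_\theta=\{I\le z_\theta\}$ and $v_\theta=v_{z_\theta}$. The sets $D_\theta$ are nested top segments of the ranking.

*Step 3: Passing to the limit.* Each $v_\theta(h)$ is an average of the numbers $\beta_{z_\theta}(h,a)$, so it is bounded uniformly in $n$. Pass to a subsequence along which the ranking and the sets $D_\theta$ are constant, and the action probabilities and the vectors $v_\theta$ converge. The limit $\pi^*$ is a monotone record rule with frequencies $\mu$.

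By Lemma 2(b) and continuity, $u_\theta(\pi^*)=u_\theta(\pi^*,\sigma_{D_\theta})$. This is (b).

The sign conditions of Lemma 3 hold in the limit, and the limiting gap is zero. By (8), $U_\theta(\pi^*)$ equals the expression in braces in (1) at one vector, so $U_\theta(\pi^*)\le\Gamma_\theta(\mu)$. Lemma 3 also gives $U_\theta(\pi)\ge\Gamma_\theta(\mu)$ for every rule with frequencies $\mu$. This proves (a).

For (c), suppose that $x(h,l)>0$. A zero gap implies $\Delta(h,l)\le0$, that is, $v_\theta(h)\ge b_\theta(h,l)$. Let $a$ be $0$, $W$, or a liver with $R(h,a)<R(h,l)$. By (10) and its uniform margin, and because $e_\theta=R$ for compelling offers, we have $\Delta(h,a)<0$. The zero gap then forces $\mu(h,a)=x(h,a)$. Thus action $a$ is almost surely not applied in state $h$ to a patient who has waited in $D_\theta$. ∎

**Proof of Corollary 2.** Every attainable outcome satisfies the flow equations (2). Inequality (3) follows from (9) and Lemma 3.

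Conversely, suppose that (2) and (3) hold. Consider the stationary rule whose action probabilities in state $h$ are proportional to $\mu^\theta(h,\cdot)$, and which releases the patient if $\mu^\theta(h,\cdot)=0$. Its expected numbers of visits solve the same linear system as $\sum_a\mu^\theta(\cdot,a)$. That system has a unique solution, so the rule has frequencies $\mu^\theta$.

Apply Theorem 3 to each $\mu^\theta$ and offer the resulting menu. Type $\theta$ earns $w_\theta(\mu^\theta)$ by choosing her own rule and behaving as in Theorem 2. Under the rule for $\theta'$ she can earn at most $\Gamma_\theta(\mu^{\theta'})$, which is no larger by (3). ∎

**Proof of Theorem 4.** Let $Z=\sum_tP^tr$ be the value of never receiving a transplant. Stopping at a time $\sigma$ with terminal reward $y(X_\sigma)$ yields $Z(1)+\mathbb E[(y-Z)(X_\sigma)]$, where the integrand is zero if death comes first.

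A path from state 1 to state $H$ visits every state. The probability of reaching $H$ from $h$ is therefore $\chi_H/\chi_h$. Hence $d(h)=1/\chi_h$ satisfies $Pd\le d$ and $d(1)=1$.

Let $y^*=\max_j\chi_j[y(j)-Z(j)]^+$. Then $y-Z\le y^*d$, so optional stopping gives $\mathbb E[(y-Z)(X_\sigma)]\le y^*$. This bound is attained by stopping on first reaching a maximizing state, or by never stopping. The optimal stopping value is thus

$$Z(1)+\max_j\chi_j[y(j)-Z(j)]^+.\tag{12}$$

In particular, $V_\theta(1)$ is (12) with $y=g_\theta$. Also, $Y_j=Z(1)+\chi_j[R(j,1)-Z(j)]$.

(a) Under $\pi^k$, the patient can stop with reward $g_\theta$ below $k$, and she receives $e_\theta(k,1)=R(k,1)$ at $k$. Apply (12) with these rewards and with $y=Z$ above $k$. This gives $U_\theta(\pi^k)\le\max\{V_\theta(1),Y_k\}$. Both values are available to her, so equality holds.

(b) Charge $\zeta$ for each cadaveric liver. Apply (12) with $y=\max\{g_\theta,R(\cdot,1)-\zeta\}$. Under any policy, the expected reward of type $\theta$ net of charges is at most

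$$\max\{V_\theta(1),\ Y_k-\zeta\chi_k\}.$$

Under $\pi^k$, her net reward is $V_\theta(1)$ if $V_\theta(1)\ge Y_k$, and $Y_k-\zeta\chi_k$ otherwise. This meets the bound unless $Y_k-\zeta\chi_k<V_\theta(1)<Y_k$, in which case it falls short by less than $\zeta\chi_k$. Sum over patients. The competing policy pays no more in charges than $\pi^k$, which proves the claim. ∎
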